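# Sharp Bias Bounds and Unbiased Kaplan–Meier Evaluation of Quickest Changepoint Detectors

Claude

*Autonomous unpublished manuscript*

## Abstract

Miyagawa and Ebihara (2026) estimate the average run length (ARL) of a changepoint detector by the area under a Kaplan–Meier curve, called KM-ARL, and bound its finite-sample bias under continuity assumptions. We determine this bias within a factor of $1.3$ for every sample size, every horizon and all distributions, including discrete ones. We also find the smallest worst-case bias that any estimator can have. If each of $N$ sequences reaches the horizon $a$ with probability at least $p$, it is exactly $\frac{a(1-p)}2\big(\frac{1-\sqrt p}{1+\sqrt p}\big)^N$, which is exponentially smaller than that of KM-ARL. Finally, we use the changepoint labels to correct KM-ARL. Given the labels, the corrected estimator is exactly unbiased on the whole observed range, and at a fixed horizon it equals KM-ARL except with exponentially small probability.

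## 1. Introduction

A comparison of detectors is only as accurate as the estimates behind it. In quickest changepoint detection (QCD), one must estimate the average run length (ARL) and the average detection delay (ADD) from sequences that often end before the detector raises an alarm.

Miyagawa and Ebihara (2026) treat this as right censoring. Let $F$, $G$ and $H$ be the distribution functions of the false-alarm time, the censoring time and their minimum. Their main result (Theorem 4.1 there) bounds the finite-sample bias of KM-ARL with horizon $a$:

$$
-\int_0^a t\,G H^{N-1}\,dF\;\le\;\mathcal B_{\rm FS}\;\le\;\int_0^a a\,G H^{N-1}\,dF. \tag{1}
$$

It assumes independent censoring, continuity of $H$, and that $F$ and $G$ have no common jumps.

This leaves the actual size of the bias open, and it excludes data indexed by frames, for which $H$ is a step function. It also does not say how much of the bias another estimator could avoid.

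Our main tool is a representation of the Kaplan–Meier estimator (KME) as an averaged binomial proportion. It shows that, as far as bias is concerned, any independent censoring acts like a mixture of experiments in which each sequence is either lost at the start or fully observed.

We make three contributions.

1. We replace (1) by explicit lower and upper bounds whose ratio is $1.3$, assuming only independent censoring (Theorem 4.1).
2. We compute exactly the worst-case bias of KM-ARL and the minimax bias over all estimators (Theorem 4.2).
3. We construct an *anchored* KM-ARL that keeps the first-order efficiency of the KME and has no bias other than that due to truncation (Theorems 4.3 and 4.4).

## 2. Related Work

Gill (1980) expressed the bias of the KME through the event that the risk set is exhausted, and proved $0\le\mathbb E\hat S(t)-S(t)\le F(t)H(t)^N$. Mauro (1985) and Zhou (1988) extended the sign and the exponential bound to Kaplan–Meier integrals. Stute (1994) gave an exact formula for the bias and the inequality from which (1) is derived. Applied to the integrand $(a-t)^+$, that inequality already sharpens (1), under the same assumptions, to

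$$
0\le \mathcal B_{\rm FS}\le\int_{[0,a]}(a-t)\,G(t)H(t)^{N-1}\,dF(t). \tag{2}
$$

We therefore take (2) as the bound to beat. Section 5 shows that it has the wrong order even for exponential distributions. Chen, Hollander and Langberg (1982) computed exact moments under proportional hazards. More recently, Kumar and Mouchtaki (2026) gave an exact worst-case analysis of a different quantity, the regret of the Kaplan–Meier inventory policy. We know of no earlier explicit bias bound that is tight up to a universal constant, and of no determination of the minimax bias.

The jackknife (Stute and Wang, 1994; Khan and Shaw, 2013) can reduce the bias but does not remove it. When all censoring times are known, the reduced-sample estimator of Kaplan and Meier (1958) is unbiased. However, it discards the short sequences and is in general less efficient than the KME (see also Portnoy, 2010). The anchored estimator has the expectation of the former and the efficiency of the latter.

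Several of our tools are classical. Records enter through the redistribution-to-the-right idea of Efron (1967). Identity (6) below is an instance of the Markov–Krein correspondence (Kerov, 1998). The link between bias and best polynomial approximation is familiar from functional estimation (Cai and Low, 2011; Wu and Yang, 2016), and alternating geometric weights appear in Good and Toulmin (1956).

## 3. Kaplan–Meier ARL and Its Anchored Version

**Definitions.** A sequence has frames $0,\dots,T$ and changepoint $\nu$. Its censoring time $C=\min\{\nu,T+1\}$ is its number of pre-change frames. Let $\tau$ be the time at which the detector would raise an alarm if the pre-change regime continued forever. For an online detector, $\tau$ is observed exactly when $\tau<C$.

Throughout, $(\tau_i,C_i)$, $i=1,\dots,N$, are i.i.d. copies of a pair of independent variables $\tau\in[0,\infty]$ and $C\in[0,\infty)$. Their distribution functions $F$ and $G$ are arbitrary. Put

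$$
Z=\min\{\tau,C\},\qquad \delta=\mathbb 1\{\tau<C\},\qquad S=1-F,\qquad 1-H=S\,(1-G).
$$

Under the assumptions of (1), ties between $\tau$ and $C$ have probability zero, so the tie convention is immaterial there. An *estimator* is a function of $(Z_i,\delta_i,C_i)_{i\le N}$. The target is $\mu_a=\int_0^aS(t)\,dt$, and $\mu_\infty$ is the ARL. Write $T_{\max}=\max_iZ_i$ and $C_{\max}=\max_iC_i$.

**KM-ARL.** Let $d(z)=\#\{i:\tau_i=z<C_i\}$ and $n(z)=\#\{i:\tau_i\ge z,\ C_i>z\}$. The KME, KM-ARL and its finite-sample bias are

$$
\hat S(t)=\prod_{z\le t:\,d(z)>0}\Big(1-\frac{d(z)}{n(z)}\Big),\qquad
\hat\mu_a=\int_0^a\hat S(t)\,dt,\qquad
\mathcal B_{\rm FS}=\mathbb E\hat\mu_a-\mu_a .
$$

In their experiments, Miyagawa and Ebihara use the random horizon $a=T_{\max}$.

**Anchored KM-ARL.** The KME is biased because censoring can empty the risk set while the curve is still positive. In a labeled QCD dataset every $C_i$ is known, even for sequences that raise an alarm, so this event can be anticipated.

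Fix $t$ and call sequence $i$ an *anchor* if $C_i>t$. Then $Y(t)=\#\{i:Z_i>t\}$ counts the anchors that have not raised an alarm by time $t$. We follow the KME until one such anchor is left, and then give it all the remaining mass.

If $Y(t)=1$ and there are several anchors, let $\rho\le t$ be the last alarm time among the other anchors, and let $k$ be the number of anchors with alarm time $\rho$. Define

$$
\tilde S(t)=\begin{cases}
\hat S(t), & Y(t)\ge2,\\[2pt]
\hat S(\rho)+\hat S(\rho-)\dfrac{d(\rho)-k}{(k+1)\,n(\rho)}, & Y(t)=1,\text{ several anchors},\\[6pt]
1, & Y(t)=1,\text{ one anchor},\\
0, & Y(t)=0,
\end{cases}
\qquad \tilde\mu_a=\int_0^a\tilde S(t)\,dt. \tag{3}
$$

Without ties, the second line is just $\hat S(\rho)$. In all cases $0\le\tilde S\le1$.

**KM-ADD.** For the ADD, replace $(\tau,C)$ by the detection delay and the number of post-change frames. Keep only the sequences with a change and no false alarm, and condition on their number. Under the independent-censoring assumption that Miyagawa and Ebihara make for this pair, all results below apply unchanged. We state them for the ARL.

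## 4. Bias Analysis

**Finite-sample bias.** To treat all distributions at once, we work on the quantile scale of $Z$. For $0<v<1$ let $Q(v)=\inf\{t:H(t)\ge v\}$. With $z=Q(v)$, define

$$
c(v)=\begin{cases}P(\delta=0\mid Z=z), & P(Z=z)=0,\\ \mathbb 1\{v\le H(z-)+P(Z=z,\delta=0)\}, & P(Z=z)>0.\end{cases}
$$

Thus $c(v)$ is the probability of censoring at quantile $v$, with censored observations placed first within a tie. Put $\ell_a(z)=\mathbb E[(a-\tau)^+\mid\tau\ge z]$ and

$$
I_N(a)=\int_0^{H(a)}\ell_a(Q(v))\,c(v)\,v^{N-1}\exp\Big(\int_0^v\frac{(N-1)\,c(w)\,dw}{Nv-(N-1)w}\Big)\,dv .
$$

When $H$ is continuous, as in (1), the substitution $v=H(z)$ gives

$$
I_N(a)=\int_0^a(a-t)\int_0^tH(z)^{N-1}\exp\Big(\int_0^z\frac{(N-1)\,S(y)\,dG(y)}{NH(z)-(N-1)H(y)}\Big)\,dG(z)\,dF(t).
$$

**Theorem 4.1 (Sharp finite-sample bias of KM-ARL).** *For all $F$, $G$, $N\ge1$ and $0\le a<\infty$,*

$$
I_N(a)\;\le\;\mathcal B_{\rm FS}\;\le\;1.3\,I_N(a), \tag{4}
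$$

*and (2) holds as well. Moreover, if $h=H(t)<1$, then*

$$
\mathbb E\hat S(t)-S(t)=\mathbb E\Big[\frac{h-U_h}{1-U_h}\,U_h^N\Big], \tag{5}
$$

*where $U_h\in[0,h]$ is a random variable whose law does not depend on $N$ and is determined by*

$$
\mathbb E\frac1{1-xU_h}=\exp\Big(\int_0^h\frac{x\,c(v)}{1-xv}\,dv\Big),\qquad 0\le x<1/h. \tag{6}
$$

The proof is in Appendix B.1. The theorem implies (1) without its two regularity assumptions. By (4), no valid upper bound can be smaller than ours by more than a factor of $1.3$, for any distribution or sample size.

**Worst-case bias.** We next ask how much of this bias is unavoidable. Fix $0<a<\infty$ and $0<p<1$. Let $\mathcal P_p$ be the class of all pairs $(F,G)$ with $P(Z\ge a)\ge p$, and put

$$
\overline{\mathcal B}(\check\mu)=\sup_{\mathcal P_p}|\mathbb E\check\mu-\mu_a| .
$$

**Theorem 4.2 (Minimax bias).** *Let $N\ge1$.*

*(a) KM-ARL has worst-case bias*

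$$
\overline{\mathcal B}(\hat\mu_a)=a\max_{0\le u\le1-p}\Big(1-\frac p{1-u}\Big)u^N .
$$

*(b) Over all estimators,*

$$
\min_{\check\mu}\overline{\mathcal B}(\check\mu)=\frac{a(1-p)}2\Big(\frac{1-\sqrt p}{1+\sqrt p}\Big)^N .
$$

*(c) Let $r=\frac{1-p}{1+p}$. There is an estimator with $|\check\mu|\le a$ such that $\overline{\mathcal B}(\check\mu)\le ar^N$ and, throughout $\mathcal P_p$,*

$$
\mathbb E(\check\mu-\hat\mu_a)^2\le a^2\big(1-p(1-r^2)\big)^N .
$$

*(d) Every estimator with $|\check\mu|\le La$, where $L\ge1$, satisfies*

$$
\overline{\mathcal B}(\check\mu)\ge\frac{a(1-p)^2}{32L}\Big(\frac{1-p}{1+7p}\Big)^N .
$$

*The estimators in (b) and (c) use $p$ and the pairs $(Z_i,\delta_i)$ only.*

The proof is in Appendix B.2. Write the bias as $e^{-\kappa N+o(N)}$. For small $p$, KM-ARL has $\kappa\approx p$, whereas the optimum is $\kappa\approx2\sqrt p$. By (d), reaching this optimum requires exponentially large values. By (c), a bounded estimator that is exponentially close to KM-ARL in mean square already achieves $\kappa\approx 2p$.

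**Removing the finite-sample bias.** Theorem 4.2 averages over all datasets, including those in which no sequence is long enough to cover the horizon. The labels reveal whether this has happened. Whenever it has not, the anchored estimator has no bias.

**Theorem 4.3 (Exact unbiasedness).** *For all $F$, $N\ge1$ and $0\le a\le\infty$,*

$$
\mathbb E[\tilde\mu_a\mid C_1,\dots,C_N]=\int_0^{\min\{a,C_{\max}\}}S(t)\,dt .
$$

*If $a<\infty$ and $(F,G)\in\mathcal P_p$, then $P(\tilde\mu_a\ne\hat\mu_a)\le(1+Np)(1-p)^{N-1}$.*

The proof is in Appendix B.3. Both estimators lie in $[0,a]$, so their mean squared difference is exponentially small. They therefore have the same $\sqrt N$-limit law and the same first-order mean squared error. The anchored estimator needs no knowledge of $p$.

**Total estimation bias.** With $a=\infty$, the only bias left comes from the range that no sequence covers.

**Theorem 4.4 (Total bias).** *Assume $\mu_\infty<\infty$. Then*

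$$
\mathbb E\hat\mu_{T_{\max}}-\mu_\infty\;\le\;\mathbb E\tilde\mu_\infty-\mu_\infty\;=\;-\int_0^\infty S(t)\,G(t)^N\,dt .
$$

*Furthermore, fix $C_1,\dots,C_N$, and suppose that the conditional expectation of an estimator $\check\mu$ is at most the ARL for every $F$. Then it is at most the conditional expectation of $\tilde\mu_\infty$ for every $F$.*

The proof is in Appendix B.4. Thus anchoring never increases the total bias of the estimator used in practice. Among estimators that never overstate the ARL in conditional expectation, it has the least bias at all distributions simultaneously.

## 5. Example

Let $\tau$ and $C$ be exponential with rates $\lambda$ and $\gamma$. Then $c(v)$ is the constant $c=\gamma/(\lambda+\gamma)$.

**Fixed horizon.** The exponential factor in $I_N(a)$ equals $N^c$. For fixed $a>0$, Laplace's method at the endpoint gives the following orders as $N\to\infty$. Note that $G(a)<H(a)$.

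| Quantity | Order |
|---|---|
| Upper bound (1) | $H(a)^N N^{-1}$ |
| Upper bound (2) | $H(a)^N N^{-2}$ |
| Bias of KM-ARL, by (4) | $H(a)^N N^{c-3}$ |
| Unconditional bias of $\tilde\mu_a$, in absolute value | $G(a)^N N^{-1}$ |

**Data-driven horizon.** By (6), $\mathbb EU_h^n=\beta_nh^n$, where $\beta_n=\prod_{j\le n}(1-\frac{1-c}j)$. Equation (9) of the appendix then gives

$$
\mathbb E\hat\mu_{T_{\max}}=\sum_{n<N}\frac{\beta_n}{(\lambda+\gamma)(n+1)}=\frac{1-\beta_N}\lambda .
$$

So KM-ARL understates the ARL by the fraction $\beta_N\asymp N^{-\lambda/(\lambda+\gamma)}$. The jackknife replaces this by $N\beta_N-(N-1)\beta_{N-1}=c\beta_{N-1}$, which has the same order.

By Theorem 4.4, the fraction for the anchored estimator is $\prod_{j\le N}\frac j{j+\lambda/\gamma}\asymp N^{-\lambda/\gamma}$. For $\lambda=\gamma$ and $N=100$, anchoring reduces the relative bias from $5.6\%$ to $1.0\%$.

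## 6. Discussion, Limitations, and Future Work

**Variance.** Our efficiency statements concern a fixed horizon with $P(Z\ge a)>0$. We do not claim that $\tilde\mu_\infty$ has smaller mean squared error than $\hat\mu_{T_{\max}}$. The curve $\tilde S$ need not be monotone in its far tail.

**Bounded estimators.** For small $p$, Theorem 4.2 places the best exponent of a bounded estimator between about $2p$ and $8p$. We have not determined the constant.

**Dependent censoring.** The detection delay and the post-change length can both depend on the changepoint. Our results for the ADD do not cover the dependence that this may create.

# Appendix

## A. Kaplan–Meier–Binomial Correspondence

### A.1 The quantile scale

Let $V$ be uniform on $(0,1)$ and let $P(\delta=0\mid V)=c(V)$. Then $(Q(V),\delta)$ has the law of $(Z,\delta)$, so we may generate the censored sample from i.i.d. pairs $(V_i,\delta_i)$. Denote these data by $\mathcal D$, and let $\delta_{[i]}$ be the flag attached to the $i$-th smallest $V$.

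For $h\in[0,1]$ let $R=\#\{i:V_i\le h\}$. Recall that $Q(v)\le t$ if and only if $v\le H(t)$. Telescoping over tied alarms shows that, for $h=H(t)$,

$$
\hat S(t)=\prod_{i\le R}\Big(1-\frac{\delta_{[i]}}{N-i+1}\Big)\quad\text{a.s.} \tag{7}
$$

For $h<1$ define $s(h)=\exp\big(-\int_0^h\frac{1-c(v)}{1-v}\,dv\big)$.

**Lemma A.1.** *If $H(t)<1$, then $s(H(t))=S(t)$. For $0<v<1$ we have $s(v)\ge S(Q(v))$, and $s(v)=S(Q(v)-)$ whenever $c(v)>0$.*

*Proof.* We have $P(Z\in dz,\delta=1)=(1-G(z))\,dF(z)$. Off the atoms of $H$, the integral defining $s(H(t))$ is therefore the continuous part of the cumulative hazard of $F$. An atom $z$ contributes the factor

$$
\frac{1-H(z)}{1-H(z)+P(Z=z,\delta=1)}=\frac{S(z)}{S(z-)} .
$$

The product formula for a survival function gives the first claim.

Now let $z=Q(v)$. Letting $t\uparrow z$ gives $s(H(z-))=S(z-)$, which is also true when $z=0$. If $z$ is not an atom, then $v=H(z-)=H(z)$ and both remaining claims follow.

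If $z$ is an atom, $s$ stays equal to $S(z-)$ on the part of its quantile interval where $c=1$. On the rest, $s(v)\ge s(H(z))=S(z)$ when $H(z)<1$. When $H(z)=1$ and the rest is nonempty, we have $G(z)<1$ and hence $S(z)=0$. ∎

### A.2 The binomial representation

Given $\mathcal D$, run the following Markov chain for $i=1,\dots,R$, starting from $J_0=0$:

- if $\delta_{[i]}=1$, set $J_i=J_{i-1}$;
- if $\delta_{[i]}=0$, set $J_i=i$ with probability $1/(i-J_{i-1})$, and $J_i=J_{i-1}$ otherwise.

Put $J=J_R$ and $W=(N-R)/(N-J)$, with $0/0=1$. The variable $J$ plays the role of the number of sequences lost at the start, and $W$ is the proportion of survivors among the others.

**Lemma A.2.** *(i) If $h=H(t)$, then $\hat S(t)=\mathbb E[W\mid\mathcal D]$.*

*(ii) For each $h\in[0,1]$ there is a random variable $U_h\in[0,h]$, with law independent of $N$, such that $(J,R-J,N-R)$ has the mixed multinomial law with $N$ trials and cell probabilities $(U_h,h-U_h,1-h)$.*

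*(iii) Identity (6) holds, and the moments $m_n(h)=\mathbb EU_h^n$ satisfy*

$$
m_n(h)=\int_0^hc(v)\sum_{k<n}m_k(v)\,v^{n-1-k}\,dv,\qquad n\ge1. \tag{8}
$$

*Proof.* (i) Let $W_i=(N-i)/(N-J_i)$ and condition on $\mathcal D$ and $J_{i-1}=j$. If $\delta_{[i]}=1$, then $W_i=W_{i-1}(1-\frac1{N-i+1})$. If $\delta_{[i]}=0$, the conditional mean of $W_i$ is

$$
\frac1{i-j}+\Big(1-\frac1{i-j}\Big)\frac{N-i}{N-j}=\frac{N-i+1}{N-j}=W_{i-1}.
$$

Comparing with (7) proves (i).

(ii) Call an ordered tuple of distinct observations *good* if all its $V$-values are at most $h$ and each of its left-to-right maxima is censored. The empty tuple is good. For now, define $m_n(h)$ as the probability that $n$ i.i.d. observations form a good tuple. Conditioning on the position $k+1$ and the value $v$ of the maximum gives (8).

For $i\le R$, let $A_{i,n}$ count the good $n$-tuples formed from the $i$ smallest observations. Write $(x)_n$ for the falling factorial. We claim that

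$$
\mathbb E[(J_i)_n\mid\mathcal D]=A_{i,n}\qquad\text{for all }n\ge0.
$$

This is clear for $i=0$. If $\delta_{[i]}=1$, the $i$-th observation lies in none of these tuples, so neither side changes at step $i$. If $\delta_{[i]}=0$, sorting the new tuples by the position of that observation gives

$$
A_{i,n}=A_{i-1,n}+\sum_{k<n}A_{i-1,k}\,(i-1-k)_{n-1-k}.
$$

On the other side,

$$
\mathbb E[(J_i)_n\mid\mathcal D,J_{i-1}=j]=(j)_n+\frac{(i)_n-(j)_n}{i-j}=(j)_n+\sum_{k<n}(j)_k\,(i-1-k)_{n-1-k}.
$$

The last equality follows by telescoping $(j)_k(i-k)_{n-k}$ over $k=0,\dots,n$. The two recursions agree, which proves the claim.

A good tuple is disjoint from the observations above $h$. Counting pairs that consist of a good $n$-tuple and a $k$-tuple above $h$, we obtain

$$
\mathbb E[(J)_n(N-R)_k]=(N)_{n+k}\,m_n(h)\,(1-h)^k .
$$

Take $k=0$ and let $N\to\infty$. The moments of $J/N\in[0,1]$ converge to $m_n(h)$, so these numbers are the moments of a random variable $U_h\in[0,1]$. Since $m_n(h)\le h^n$ for all $n$, we have $U_h\le h$.

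For each fixed $N$, the last display now lists the factorial moments of the stated multinomial mixture. They determine the law because its support is finite.

(iii) It remains to prove (6). Fix $0\le x<1/h$ and put $\Phi(v)=\sum_nm_n(v)x^n$ for $v\le h$. By (8),

$$
\Phi(v)=1+\int_0^v\frac{x\,c(w)}{1-xw}\,\Phi(w)\,dw .
$$

Solving this linear equation gives (6). ∎

We record two consequences. Realize $U_h$ jointly with $(J,R)$ as in (ii). Given $U_h=u<1$ and $J=j<N$, the variable $W$ is a binomial proportion with mean $(1-h)/(1-u)$. Also $P(J=N\mid U_h)=U_h^N$, and $W=\mathbb 1\{J=N\}$ on $\{R=N\}$. Hence, for $h=H(t)$,

$$
\mathbb E[\hat S(t);\,T_{\max}>t]=e_N(h):=(1-h)\sum_{n<N}m_n(h),\qquad \mathbb E[\hat S(t);\,T_{\max}\le t]=m_N(h). \tag{9}
$$

For $h<1$, taking $x=1$ in (6) gives

$$
s(h)=\mathbb E\,\frac{1-h}{1-U_h}. \tag{10}
$$

## B. Proofs

### B.1 Proof of Theorem 4.1

**The moment formula.** Let $h=H(t)<1$. By (9),

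$$
\mathbb E\hat S(t)=\mathbb E\Big[\frac{1-h}{1-U_h}(1-U_h^N)+U_h^N\Big].
$$

Subtracting (10) and using Lemma A.1 gives (5). Identity (6) determines all moments of the bounded variable $U_h$, and hence its law.

**An integral formula.** We next derive, for arbitrary distributions, a version of Gill's expression for the bias. By (8), for almost every $v$,

$$
(1-v)\sum_{n<N}m_n'(v)=c(v)\sum_{k<N}m_k(v)\big(1-v^{N-1-k}\big)=c(v)\sum_{k<N}m_k(v)-m_N'(v).
$$

Therefore $e_N'=-\frac{1-c}{1-v}\,e_N-m_N'$. Since $e_N(0)=1$, for $h<1$ we get

$$
e_N(h)=s(h)\big(1-K_N(h)\big),\qquad K_N(h):=\int_0^h\frac{m_N'(v)}{s(v)}\,dv. \tag{11}
$$

Thus $e_N(H(t))=S(t)(1-K_N(H(t)))$ when $H(t)<1$. The same holds when $H(t)=1$. Indeed, in that case Lemma A.1 gives $s(h)\ge S(t)$ for all $h<1$, so

$$
0\le S(t)(1-K_N(h))\le e_N(h)\le N(1-h),
$$

and we let $h\uparrow1$. Together with (9), this gives for every $t$

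$$
\mathbb E\hat S(t)-S(t)=\int_0^{H(t)}\Big(1-\frac{S(t)}{s(v)}\Big)m_N'(v)\,dv .
$$

Only points with $c(v)>0$ contribute. At these points the bracket equals $P(\tau\le t\mid\tau\ge Q(v))$ by Lemma A.1. Integrating over $t\in[0,a]$ and applying Tonelli's theorem,

$$
\mathcal B_{\rm FS}=\int_0^{H(a)}\ell_a(Q(v))\,m_N'(v)\,dv=\int_{[0,a]}(a-t)\,K_N(H(t))\,dF(t). \tag{12}
$$

**Proof of (4).** For $x\in[0,1]$,

$$
\Big(1-\frac{N-1}Nx\Big)\sum_{k<N}x^k=1-x^N+\frac1N\sum_{k=1}^Nx^k\in[1,\,1.3]. \tag{13}
$$

The lower bound holds because $x^k\ge x^N$. For the upper bound we may assume $x>0$. Put $y=x^{N/2}$. Simpson's rule overestimates the integral of a function with nonnegative fourth derivative, so

$$
\frac1N\sum_{k=1}^Nx^k\le\int_0^1y^{2\theta}\,d\theta\le\frac{1+4y+y^2}6 .
$$

The expression in (13) is thus at most $1+(1+4y-5y^2)/6$. Its maximum is $1.3$, at $y=2/5$.

By (8), $m_N'(v)=c(v)\,v^{N-1}\,\mathbb E\sum_{k<N}(U_v/v)^k$. By (13), this expectation lies between $1$ and $1.3$ times

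$$
\mathbb E\frac1{1-\frac{N-1}{Nv}U_v}=\exp\Big(\int_0^v\frac{(N-1)\,c(w)\,dw}{Nv-(N-1)w}\Big),
$$

where we used (6). Substituting into the first form of (12) proves (4).

**Proof of (2).** By (9)–(11), for $h<1$,

$$
K_N(h)=\frac{1-h}{s(h)}\,\mathbb E\frac{U_h^N}{1-U_h}\le h^{N-1}K_1(h).
$$

The inequality extends to $h=1$ by monotone convergence. Since $m_1'=c$ and $P(Z\in dz,\delta=0)=S(z-)\,dG(z)$, Lemma A.1 gives $K_1(H(t))\le G(t)$. The second form of (12) now yields (2). ∎

### B.2 Proof of Theorem 4.2

For the upper bounds, fix $t<a$ and write $h=H(t)$ and $U=U_h$. In $\mathcal P_p$ we have

$$
p\le1-h\le1-U\le1,\qquad S(t)=\mathbb E\frac{1-h}{1-U}. \tag{14}
$$

For the lower bounds we use a subfamily indexed by $q\in[p,1]$. Both $C$ and $\tau$ take values in $\{0,a\}$, with

$$
P(C=a)=q,\qquad P(\tau=a)=p/q. \tag{15}
$$

Here $P(Z\ge a)=p$ and $\mu_a=ap/q$. An observation $(Z,\delta,C)$ takes three values, with probabilities $1-q$, $q-p$ and $p$. For any estimator, $f(q)=\mathbb E_q\check\mu/a$ is therefore a polynomial of degree at most $N$.

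**(a)** The upper bound follows by integrating (5), since $\frac{h-U}{1-U}\le1-\frac p{1-U}$ and $U\le1-p$.

Under (15), $\hat S$ on $[0,a)$ is the proportion of survivors among the sequences with $C_i=a$, and it equals $1$ if there are no such sequences. The bias of $\hat\mu_a$ is thus $a(1-p/q)(1-q)^N$. Taking $q=1-u$ shows that the upper bound is attained.

**(b)** We use a theorem of Chebyshev (Achieser, 1956, Chapter II): for $\alpha>1$,

$$
\min_{\deg P\le N}\ \max_{|x|\le1}\Big|\frac1{\alpha-x}-P(x)\Big|=\frac{(\alpha-\sqrt{\alpha^2-1})^N}{\alpha^2-1}.
$$

Take $\alpha=\frac{1+p}{1-p}$ and $q=\frac{1-p}2(\alpha-x)$. The best approximation $P^*$ of $p/q$ on $[p,1]$ of degree at most $N$ then has error

$$
\varepsilon_N=\frac{1-p}2\Big(\frac{1-\sqrt p}{1+\sqrt p}\Big)^N .
$$

By (15), every estimator has $\overline{\mathcal B}\ge a\varepsilon_N$.

For the converse, define

$$
\Pi(x,q)=P^*(q)+(x-p)\,\frac{P^*(p)-P^*(q)}{q-p},
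$$

a polynomial of total degree at most $N$. The error $x/q-\Pi(x,q)$ is affine in $x$. It equals $p/q-P^*(q)$ at $x=p$ and $1-P^*(p)$ at $x=q$. Both values are at most $\varepsilon_N$ in absolute value. Hence

$$
|x/q-\Pi(x,q)|\le\varepsilon_N\qquad\text{for }p\le x\le q\le1. \tag{16}
$$

Expand $\Pi(x,q)=\sum_{n+k\le N}\pi_{nk}(1-q)^nx^k$ and set

$$
\check S(t)=\sum_{n+k\le N}\pi_{nk}\,\frac{\mathbb E[(J)_n(N-R)_k\mid\mathcal D]}{(N)_{n+k}} .
$$

This depends on $\mathcal D$ only through $R$ and the ordered flags, so it is a function of the pairs $(Z_i,\delta_i)$. Lemma A.2 gives $\mathbb E\check S(t)=\mathbb E\,\Pi(1-h,1-U)$. By (14) and (16), $|\mathbb E\check S(t)-S(t)|\le\varepsilon_N$. Thus $\int_0^a\check S(t)\,dt$ attains the lower bound.

**(c)** Now let

$$
\check S(t)=1-\mathbb E\big[(1-W)\big(1-(-r)^{N-J}\big)\bigm|\mathcal D\big]\in[-1,1],\qquad\check\mu=\int_0^a\check S(t)\,dt .
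$$

The second factor vanishes when $J=N$, and $N-J$ is binomial with parameters $N$ and $1-U$ given $U$. Lemma A.2 and (14) give

$$
\mathbb E\check S(t)-S(t)=\mathbb E\Big[\frac{h-U}{1-U}\,\big(U-r(1-U)\big)^N\Big].
$$

The map $u\mapsto u-r(1-u)$ sends $[0,1-p]$ onto $[-r,r]$. This proves the bias bound.

Let $Y_a=\#\{i:Z_i\ge a\}$. Since $N-J\ge N-R\ge Y_a$, Lemma A.2(i) gives $|\check S(t)-\hat S(t)|\le r^{Y_a}$. Finally, $\mathbb Er^{2Y_a}\le(1-p(1-r^2))^N$.

**(d)** Let $\varepsilon=\max_{[p,1]}|f(q)-p/q|$, so that $\overline{\mathcal B}(\check\mu)\ge a\varepsilon$. Writing the expectation as a sum over outcomes shows that, for complex $q$,

$$
|f(q)|\le L\,(|1-q|+|q-p|+p)^N .
$$

Put $\zeta_0=\frac{1+\sqrt p}{1-\sqrt p}$ and

$$
q(\zeta)=\frac{1+p}2-\frac{1-p}4\Big(\zeta+\frac1\zeta\Big)=-\frac{1-p}{4\zeta}(\zeta-\zeta_0)(\zeta-\zeta_0^{-1}).
$$

The function

$$
\Psi(\zeta)=\Big(f(q(\zeta))-\frac p{q(\zeta)}\Big)\frac{\zeta-\zeta_0}{\zeta_0\zeta-1}
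$$

is analytic on $1\le|\zeta|\le\zeta_0^2$, and its last factor has modulus at most $1$ there. We evaluate or bound $\Psi$ at three radii.

- On $|\zeta|=1$ we have $q(\zeta)\in[p,1]$, so $|\Psi|\le\varepsilon$.
- At $\zeta_0$ we have $\Psi(\zeta_0)=\dfrac{4p}{(1-p)(\zeta_0-\zeta_0^{-1})^2}=\dfrac{1-p}4$.
- On $|\zeta|=\zeta_0^2$, the point $q(\zeta)$ lies on the ellipse $|1-q|+|q-p|=1-p+\frac{8p}{1-p}$. The triangle inequality gives $|q|\ge3p$ there. Hence $|\Psi|\le L\big(\frac{1+7p}{1-p}\big)^N+\frac13\le2L\big(\frac{1+7p}{1-p}\big)^N$.

Hadamard's three-circles theorem yields

$$
\frac{(1-p)^2}{16}\le2L\varepsilon\Big(\frac{1+7p}{1-p}\Big)^N,
$$

which proves (d). ∎

### B.3 Proof of Theorem 4.3

Condition on $C_1,\dots,C_N$. If $t\ge C_{\max}$ or $S(t)=0$, then $\tilde S(t)=0$ almost surely. By Tonelli's theorem, it suffices to show that $\mathbb E\tilde S(t)=S(t)$ when $t<C_{\max}$ and $S(t)>0$. In this case there is at least one anchor.

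**Exponential clocks.** Let $\xi_1,\dots,\xi_N$ be independent standard exponential variables, and realize

$$
\tau_i=\inf\{z\ge0:F(z)\ge1-e^{-\xi_i}\}.
$$

Put $x=-\log S(t)$ and $\eta_j=-\log S(C_j-)$. Almost surely, $\tau_i\le t$ if and only if $\xi_i<x$, and $\tau_i<C_j$ if and only if $\xi_i<\eta_j$.

Say that clock $i$ *rings* at $\xi_i$, and that it is *active* at $y$ if $\xi_i\ge y$ and $\eta_i>y$. Every anchor has $\eta_i\ge x$, so on $[0,x)$ it is active until it rings.

Define a process $\Xi$ on $[0,x]$ by $\Xi(0)=1$ and the following rules.

- While at least two anchors have not rung, each ring of an active clock multiplies $\Xi$ by $1-1/n$, where $n$ is the number of active clocks at that instant. This includes the ring that leaves one anchor.
- Once a single anchor is left, $\Xi$ stays constant until that anchor rings, and is zero afterwards.

Each clock rings at rate one. Under the first rule there are $n$ possible jumps, each of size $\Xi/n$. Under the second there is one, of size $\Xi$. In both cases $\Xi$ has drift $-\Xi$, so $\Xi(y)+\int_0^y\Xi(y')\,dy'$ is a bounded martingale. It follows that

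$$
\mathbb E\,\Xi(x)=e^{-x}=S(t).
$$

**Identification with (3).** We show that $\mathbb E[\Xi(x)\mid\tau_1,\dots,\tau_N]=\tilde S(t)$. The active clocks that ring with $\tau_i=z$ are exactly the $d(z)$ observed alarms at $z$. The numbers of active clocks at these rings are $n(z),n(z)-1,\dots,n(z)-d(z)+1$. Under the first rule their factors telescope to $1-d(z)/n(z)$.

Hence $\Xi(x)=\hat S(t)$ if $Y(t)\ge2$. Also $\Xi(x)=0$ if $Y(t)=0$, and $\Xi(x)=1$ if $Y(t)=1$ and there is only one anchor. In the remaining case,

$$
\Xi(x)=\hat S(\rho-)\,\frac{n(\rho)-d(\rho)+D}{n(\rho)},
$$

where $D$ counts the observed alarms at $\rho$ that belong to non-anchors and ring after all $k$ anchors with alarm time $\rho$. Given the $\tau_i$, the order of the rings within a tie is uniform. So $D$ has conditional mean $(d(\rho)-k)/(k+1)$, which gives (3).

**Agreement with KM-ARL.** If at least two of the $Z_i$ are at least $a$, then $\tilde S=\hat S$ on $[0,a)$. The complementary event has probability at most

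$$
(1-p)^N+Np(1-p)^{N-1}\le(1+Np)(1-p)^{N-1}.\qquad ∎
$$

### B.4 Proof of Theorem 4.4

By Theorem 4.3,

$$
\mu_\infty-\mathbb E\tilde\mu_\infty=\int_0^\infty S(t)\,P(C_{\max}\le t)\,dt=\int_0^\infty S(t)\,G(t)^N\,dt .
$$

For $t<T_{\max}$ we have $Y(t)\ge1$. Since $\rho\le t$, definition (3) then gives $\tilde S(t)\ge\hat S(t)$. Hence $\tilde\mu_\infty\ge\hat\mu_{T_{\max}}$ for every dataset, which proves the inequality.

For the last claim, fix the censoring times and replace $\tau$ by $\min\{\tau,C_{\max}\}$. This changes no observation $(Z_i,\delta_i,C_i)$, so it leaves the conditional expectation of $\check\mu$ unchanged. It changes the ARL to $\int_0^{C_{\max}}S(t)\,dt$. Applying the hypothesis to the modified law gives

$$
\mathbb E[\check\mu\mid C_1,\dots,C_N]\le\int_0^{C_{\max}}S(t)\,dt=\mathbb E[\tilde\mu_\infty\mid C_1,\dots,C_N].\qquad ∎
$$
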